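# A Dimension Limit for Unscreened Broken Adaptive Ridge Regression with Right-Censored Data and Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The censored broken adaptive ridge (CBAR) estimator is known to have an oracle property when the number of covariates is $p=o(\sqrt n)$. We study how far this range can be extended without screening. We assume Gaussian covariates with a well-conditioned covariance matrix, a fixed number $q\ge2$ of fixed nonzero coefficients, and regularity conditions on the error and censoring distributions.

For $p\ge n^{1+a}$ with $a>1/(2q-2)$, we construct a model in which CBAR loses a true covariate with probability tending to one. This happens simultaneously for all initial ridge penalties and all reweighting penalties above any fixed positive constant. Conversely, for $p\le n^{1+a}$ with $a<1/(4q-4)$, suitably tuned CBAR has the oracle property in every such model, with no condition on marginal correlations. For penalties bounded away from zero, the worst-case dimension exponent is therefore $1+\Theta(1/q)$. Both results also cover uncensored data.

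## 1 Introduction

Broken adaptive ridge (BAR) regression imitates $L_0$ penalization by a sequence of ridge fits. It starts from an ordinary ridge estimator and divides each squared coefficient in the penalty by its previous value. Dai et al. (2018) proved an oracle property for the limit in linear models of full rank. Kawaguchi et al. (2017) treated the Cox model under $p^4/n\to0$. They observed good performance with $p$ of order $n$ and called for weaker conditions.

Sun et al. (2020) brought BAR to the accelerated failure time (AFT) model by running it on the synthetic responses of Leurgans (1987). Their oracle theorem for this censored BAR (CBAR) estimator requires $p$, the initial ridge penalty $\xi$ and the reweighting penalty $\lambda$ all to be $o(\sqrt n)$. Its proof also uses $p=o(\lambda)$. For larger $p$ they first apply a joint screening method. The algorithm itself is defined for every $p$, so one may ask whether screening is needed by the estimator or only by the proof.

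In this paper, we show that the estimator has a dimension limit just above $n$. We work with well-conditioned Gaussian covariates and a fixed number $q$ of true covariates. For any $a>0$ and any $q$, we construct a model in which CBAR with $p\ge n^{1+a}$ retains at most $1+1/(2a)$ of the true covariates. The bound holds simultaneously over all $\xi>0$ and all $\lambda$ above a fixed positive constant, so cross-validation over this range cannot help. We also prove the oracle property for every covariance matrix in the class when $q<1+1/(4a)$ and $p\le n^{1+a}$, under suitable tuning and the regularity conditions of Section 2.2. The two bounds on $q-1$ differ by a factor of two.

Several ingredients have precedents. Fan and Lv (2008) pointed out that a relevant covariate may be marginally uncorrelated with the response. Zhang et al. (2008) studied ridge as an initial estimator under an identifiability condition. Kobak et al. (2020) showed that many irrelevant covariates act as an extra ridge penalty. The rapid decay of small coordinates under reweighting is familiar from the FOCUSS algorithm (Gorodnitsky and Rao 1997).

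These facts do not decide the question. A covariate overlooked by the ridge start still receives a coefficient from sampling noise, and later iterations can enlarge it. Our lower bound limits what all the iterations together can recover. Our oracle theorem shows that the noise does rescue a certain number of such covariates.

The closest negative result we know is that of Aravkin et al. (2019), who made a smoothed reweighting algorithm for $L_1$ minimization fail from a specially chosen start. For BAR with $p>n$, Cubadda et al. (2026) give error bounds in vector autoregressions. They work with the thresholding rule satisfied at a fixed point, and use a coordinatewise algorithm that can revive a zero coefficient. Our question is which fixed point the original recursion reaches from its prescribed start.

Section 2 states the results, and Section 3 constructs the example. Section 4 discusses what remains open. The proofs are in the appendix.

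## 2 Censored broken adaptive ridge (CBAR) regression without screening

### 2.1 Notations and preliminaries

#### 2.1.1 Model and data

The log survival times follow the AFT model
$$Y_i=x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n,$$
with $x_i\in\mathbb R^p$ and $p=p_n$. Write $\beta_0=(\beta_{01}^\top,0^\top)^\top$, where $\beta_{01}\in\mathbb R^q$ has no zero entry, and partition the design matrix accordingly as $X=(X_1,X_2)$.

The censoring time $C_i$ has distribution function $H$ and is independent of $(x_i,Y_i)$. We observe i.i.d. triples $(T_i,\delta_i,x_i)$, with $T_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

#### 2.1.2 The CBAR estimator

Let $\hat H$ be the Kaplan–Meier estimator of $H$, and let $T^n=\max_iT_i$. The synthetic response vector $Y^*$ has entries
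$$Y_i^*=\int_{-\infty}^{T^n}\left\{\frac{I(T_i\ge s)}{1-\hat H(s)}-I(s<0)\right\}ds. \tag{1}$$
For $\xi,\lambda>0$, set $\hat\beta^{(0)}=(X^\top X+\xi I)^{-1}X^\top Y^*$ and $\hat\beta^{(k)}=g(\hat\beta^{(k-1)})$, where
$$g(\beta)=\arg\min_{h}\Big\{\|Y^*-Xh\|^2+\lambda\sum_{j=1}^p h_j^2/\beta_j^2\Big\}. \tag{2}$$
A zero coordinate stays zero. The CBAR estimator is $\hat\beta^*=\lim_k\hat\beta^{(k)}$.

The oracle estimator is $\hat\alpha^o=(X_1^\top X_1)^{-1}X_1^\top Y^*$. We say that CBAR has the *oracle property* if, with probability tending to one, the limit exists and has support $\{1,\dots,q\}$, and its nonzero part equals $\hat\alpha^o+o_p(n^{-1/2})$. CBAR then inherits any root-$n$ limit law of the oracle estimator.

The total shrinkage in the ridge start is measured by
$$\kappa=1+\frac{p+\xi}{n}.$$

### 2.2 Large sample properties of CBAR

We use three conditions.

- **(A1)** $x_i\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ are bounded away from zero and infinity. The number $q\ge2$, the vector $\beta_{01}$ and the covariance matrix of the first $q$ covariates do not depend on $n$.
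- **(A2)** The error is independent of the covariates and has mean zero and finite variance. It has a fixed absolutely continuous density $f$ with $\int (f')^2/f<\infty$.
- **(A3)** $H$ is fixed and continuous, $H<1$ on $\mathbb R$, $E\{\min(C_i,0)^2\}<\infty$, and
$$\int_0^\infty \frac{t\,P(Y_i>t)}{1-H(t)}\,dt<\infty .$$

Sun et al. (2020) assume bounded covariates in their theory and use Gaussian covariates in their simulations. Condition (A3) plays the role of their tail condition (C2). For normal $Y_i$, it holds if $C_i$ is normal with a larger variance. It also allows $C_i=\infty$, which gives uncensored BAR.

**Theorem 1 (Lower bound).** *Fix $q\ge2$, $\eta>0$ and $\gamma>1$. There are an integer $d$, a positive definite $d\times d$ correlation matrix $\Sigma_B$, and a vector $\beta_{01}\in\mathbb R^q$ without zero entries, with the following property.*

*Let $p\ge d$ be any sequence, let $x_i\sim N(0,\operatorname{diag}(\Sigma_B,I_{p-d}))$, let the errors be standard normal and independent of the covariates, and assume (A3). With probability tending to one, the following holds simultaneously for all $j\in\{2,\dots,q\}$ and all $\xi,\lambda>0$. If*
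$$\kappa\ge n^{\eta}\quad\text{or}\quad |p-\gamma n|+\xi\le\sqrt n, \tag{3}$$
*and*
$$\kappa^{2j-2}\min(\lambda,\lambda^2)^{j}\ge n^{1+\eta}, \tag{4}$$
*then $\lim_k\hat\beta_l^{(k)}=0$ for $l=j,\dots,q$.*

The lost coefficients are fixed nonzero numbers, so CBAR is inconsistent for estimation as well as for selection. The proof uses only two facts about (1): $Y^*$ is a function of the pairs $(T_i,\delta_i)$, and $\|Y^*\|^2=O_p(n)$. The theorem therefore holds for any synthetic response with these properties.

**Theorem 2 (Oracle property).** *Assume (A1)–(A3). Let $\xi$ and $\lambda$ be nonrandom, with $\log p=o(\lambda)$ and $\lambda=o(\sqrt n)$. CBAR has the oracle property in each of the following cases:*

*(i) $\limsup p/n<1$ and $\xi=o(n)$;*

*(ii) $\liminf(|p-n|+\xi)/n>0$ and*
$$\kappa^{4q-4}\lambda^{2q-1}=o(n). \tag{5}$$

Part (ii) is the counterpart of Theorem 1. It assumes nothing about marginal correlations, and the ridge start may be inconsistent. Its first condition only excludes a nearly square design combined with a small ridge penalty, and it always holds for $\xi=n$.

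### 2.3 High dimensional covariates

**Corollary 1.** *Consider models satisfying (A1)–(A3) with $q$ true covariates.*

*(i) If $p\le n^{1+a}$ with $0<a<1/(4q-4)$, then $\xi=n$ and $\lambda=\log^2n$ give the oracle property in every model.*

*(ii) If $p\ge n^{1+a}$ with $a>0$, there is a model with the following property. For each $\lambda_0>0$, with probability tending to one, no choice of $\xi>0$ and $\lambda\ge\lambda_0$ retains more than $1+1/(2a)$ true covariates. In particular, a true covariate is lost if $a>1/(2q-2)$.*

*(iii) Let $p=\lfloor\gamma n\rfloor$, $\xi=o(\sqrt n)$ and $\lambda=n^b$, with $0<b<1/2$. If $0<\gamma<1$, the oracle property holds in every model, whatever $q$ is. If $\gamma>1$, it holds in every model when $2q-1<1/b$, and fails in some model when $q>1/b$.*

The positive statements follow from Theorem 2. The negative ones follow from Theorem 1 with $\eta$ sufficiently small. Part (iii) shows that, for polynomial penalties in the range of Sun et al. (2020), a guarantee for all fixed $q$ ends at $p/n=1$.

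Conditions (4) and (5) involve $p$ and $\xi$ only through their sum. The exponents in (i) and (ii) thus also bound how large the initial ridge penalty may be, even when $p\ge d$ is fixed.

## 3 The example

The model has one true covariate that is correlated with the response, followed by a chain of $q-1$ true covariates that are not. A finite block of irrelevant covariates cancels the trace that the chain would leave in the ridge estimator.

Let $N$ be a power of two with $(N-1)\eta\ge1/2$. Let $A=\operatorname{diag}(a_1,\dots,a_N)$ have distinct positive entries with average one. Define $\nu\in\mathbb R^N$ by the partial fraction expansion
$$\varphi(\rho):=\frac{\rho-(\gamma-1)}{\prod_{i=1}^N(\rho+a_i)}=\sum_{i=1}^N\frac{\nu_i}{\rho+a_i}. \tag{6}$$

Let $J$ be the tridiagonal matrix of order $q-1$ with diagonal entries $1$ and adjacent entries $1/3$. Let $\iota$ be the first coordinate vector in $\mathbb R^{q-1}$. By the cofactor formula, the $j$th entry of $J^{-1}\iota$ is $(-1/3)^{j-1}$ times a ratio of positive principal minors, so it is nonzero.

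For $t\ge0$ and $s\in\mathbb R^N$, put
$$\Sigma'=\begin{pmatrix}A&t\,s\iota^\top\\ t\,\iota s^\top&J\end{pmatrix},\qquad
\beta'=\begin{pmatrix}\mathbf 1\\-t(s^\top\mathbf 1)J^{-1}\iota\end{pmatrix}.$$
Then $\Sigma'\beta'=(\psi^\top,0^\top)^\top$, where $\psi=A\mathbf 1-t^2(J^{-1})_{11}(s^\top\mathbf 1)s$.

We choose $s$ so that $s_i\psi_i=\nu_i$ for every $i$. At $t=0$ these equations read $As=\nu$. The implicit function theorem gives a solution $s(t)\to A^{-1}\nu$ as $t\to0$, and hence $s(t)^\top\mathbf 1\to\varphi(0)\ne0$. Fix $t>0$ so small that $\Sigma'$ is positive definite and $s^\top\mathbf 1\ne0$. By construction, $s^\top(A+\rho I)^{-1}\psi=\varphi(\rho)$.

Now rotate the first $N$ coordinates by an orthogonal Hadamard matrix, whose entries are $\pm N^{-1/2}$ and whose first row is positive. This turns $\mathbf 1$ into $(\sqrt N,0,\dots,0)^\top$ and gives $A$ a unit diagonal. Label the rotated coordinate with nonzero coefficient $1$, the chain $2,\dots,q$, and the remaining coordinates $q+1,\dots,d$, where $d=N+q-1$. Call the resulting matrix and vector $\Sigma_B$ and $\beta_B$. The first $q$ entries of $\beta_B$ form $\beta_{01}$.

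The model has three properties.

- **(P1)** $(\Sigma_B\beta_B)_l=0$ for $2\le l\le q$.
- **(P2)** For $3\le l\le q$, row $l$ of $\Sigma_B$ is supported on $\{l-1,l,l+1\}\cap\{2,\dots,q\}$.
- **(P3)** For $2\le l\le q$ and $\rho>0$, $\big|\{(\Sigma_B+\rho I)^{-1}\Sigma_B\beta_B\}_l\big|\le t|\varphi(\rho)|/\rho$.

For (P3), block inversion shows that the chain part of $(\Sigma'+\rho I)^{-1}\Sigma'\beta'$ is $-t\varphi(\rho)S_\rho^{-1}\iota$. Here $S_\rho\succeq\rho I$ is the Schur complement of $A+\rho I$ in $\Sigma'+\rho I$. The rotation does not affect this part.

Informally, (P3) makes the whole chain start at the noise level. By (P2), a chain coefficient can grow only when its predecessor is large, and while it waits it is repeatedly squared. Each iteration therefore recovers only about half as many new links as the one before. Lemma 2 turns this into a bound.

## 4 Discussion

For well-conditioned Gaussian designs and penalties bounded away from zero, the worst-case dimension exponent of unscreened CBAR lies between $1+1/(4q-4)$ and $1+1/(2q-2)$. Thus the exponent $1/2$ of Sun et al. (2020) can be raised to $1$ for all fixed $q$ in this setting, and no further.

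The failure is caused by the ridge start. Lemma 4(c) applies to any bounded start whose true coordinates are much larger than $\sqrt{\lambda/n}$. The Lasso with normalized penalty $\sqrt{\lambda/n}$ is such a start, by (15), (16) and the argument of Bickel et al. (2009). From it, recursion (2) has the oracle property whenever $\log p=o(\lambda)$ and $\lambda=o(\sqrt n)$, including in our example.

We have not closed the factor of two between the bounds. Theorem 1 covers vanishing $\lambda$ only as far as (4) allows, and it says nothing when $\kappa\lambda\le n^{o(1)}$. The example is a worst case that relies on exact cancellations. Finally, both proofs use Gaussian rotation invariance, so bounded covariates would need a different argument.

## Appendix A. Proofs of the theorems

### A.1 Preliminaries

The normal equations of (2), and comparison with $h=0$, give
$$g(\beta)_j=\frac{\beta_j^2}{\lambda}\big[X^\top\{Y^*-Xg(\beta)\}\big]_j,\qquad \|Y^*-Xg(\beta)\|\le\|Y^*\|. \tag{7}$$

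We also use the following bound (Davidson and Szarek 2001). With probability at least $1-2e^{-t^2/2}$, the $\min(n,m)$ singular values of an $n\times m$ standard Gaussian matrix lie in
$$\big[\,|\sqrt m-\sqrt n|-t,\ \sqrt m+\sqrt n+t\,\big]. \tag{8}$$

**Lemma 1.** *Under (A1)–(A3), $\|Y^*\|^2=O_p(n)$ and $\hat\alpha^o\to\beta_{01}$ in probability.*

*Proof.* Put $\tilde Y_i=T_i+\int_{-\infty}^{T_i}H/(1-H)\,ds$ and $\mathcal K(t)=\int_0^{\max(t,0)}(1-H)^{-1}ds$. By (A3),
$$E\,\mathcal K(T_i)^2=2\int_0^\infty\mathcal K(t)P(Y_i>t)\,dt<\infty.$$
Since $|\tilde Y_i|\le|T_i|+C+\mathcal K(T_i)$, the variable $\tilde Y_i$ is square integrable. Fubini's theorem gives $E(\tilde Y_i\mid x_i,Y_i)=Y_i$. By the law of large numbers, it suffices to show that $\|Y^*-\tilde Y\|^2=o_p(n)$.

With probability tending to one, $T^n>0$, and then
$$Y_i^*-\tilde Y_i=\int_{-\infty}^{T_i}\{(1-\hat H)^{-1}-(1-H)^{-1}\}\,ds.$$
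Fix $D>0$ and split the integral at $\pm D$.

- On $[-D,D]$, consistency of $\hat H$ gives $o_p(1)$, uniformly in $i$.
- Below $-D$, use $\hat H\le\mathbb F_n$, where $\mathbb F_n$ is the empirical distribution function of the $T_i$. This gives the bound $O_p(1)\int_{-\infty}^{-D}(\mathbb F_n+H)\,ds$. The mean of the last integral tends to zero as $D\to\infty$.
- Above $D$, use $\sup_{s<T^n}\{1-H(s)\}/\{1-\hat H(s)\}=O_p(1)$ (Zhou 1991). This gives the bound $O_p(1)\mathcal K(T_i)I(T_i>D)$.

The $O_p(1)$ factors depend on neither $i$ nor $D$. Average the squares over $i$, and let $n\to\infty$ and then $D\to\infty$. ∎

### A.2 The lower bound

We first bound how far a signal can travel along the chain.

**Lemma 2.** *Let $M\ge1\ge\tau>0$. Suppose that numbers $U_l^{(k)}\in[0,M]$, for $1\le l\le q$ and $0\le k\le K$, satisfy*
$$U_l^{(0)}\le\tau,\qquad U_l^{(k)}\le\big(U_l^{(k-1)}\big)^2\max\Big\{1,\max_{i\le k}U_{l-1}^{(i)}\Big\}\qquad(l\ge2,\ k\ge1).$$
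*Then, for $l\ge2$,*
$$U_l^{(k)}\le\max\big\{R_l^{(k)},\tau^{2^k}\big\},\qquad\text{where } R_l^{(k)}=M^{-1}(M\tau^{l-1})^{2^k}.$$

*Proof.* We have $R_l^{(k)}=M(R_l^{(k-1)})^2=\tau^{2^k}R_{l-1}^{(k)}$, and $\max(1,R_l^{(k)})$ is nondecreasing in $k$. We use induction on $k$, and on $l$ for each $k$. The case $k=0$ is given.

If $R_l^{(k-1)}\ge\tau^{2^{k-1}}$, which always holds for $l=2$, then $U_l^{(k)}\le M(R_l^{(k-1)})^2=R_l^{(k)}$. Otherwise $l\ge3$ and $U_l^{(k-1)}\le\tau^{2^{k-1}}$. In that case
$$U_l^{(k)}\le\tau^{2^k}\max\{1,R_{l-1}^{(k)}\}=\max\{\tau^{2^k},R_l^{(k)}\}.\qquad∎$$

Next we show that the $p-d$ independent covariates cannot pass a signal to the chain. Let $Z$ be an $n\times(p-d)$ matrix with independent $N(0,1/n)$ entries and columns $z_l$. Put
$$Q=\{ZZ^\top+(\xi/n)I\}^{-1},\qquad \rho=n/\operatorname{tr}Q.$$
With probability at least $1-2e^{-cn}$, for all $\xi$ satisfying (3),
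$$\|Z\|^2\le C\kappa,\qquad c\kappa I\preceq Q^{-1}\preceq C\kappa I. \tag{9}$$
The upper bounds follow from (8), and so does the lower bound when $p-d\ge(1+\gamma)n/2$. For smaller $p$ and large $n$, (3) forces $\xi/n\ge\kappa/2$, which gives the lower bound directly.

Fix an integer $K$ and a nonrandom subspace $V\subset\mathbb R^n$ of dimension at most $d+1$. Call $(\xi,\lambda,e_0,\dots,e_K)$ *admissible* if (3) holds, each $e_k\in V$ has norm at most $\sqrt n\log^2n$, and
$$n^{1/(2q)}\le\kappa\lambda\le n^2,\qquad \lambda\ge n^{-2q}. \tag{10}$$
In particular, $p$, $\xi$, $\lambda$ and $1/\lambda$ are bounded by a power of $n$.

Let $\sigma_k=\lambda(\kappa\lambda)^{-2^k}$, so that $\kappa\sigma_k\le n^{-1/(2q)}$ for $k\ge1$. Define $r_0=\kappa Qe_0$ and $\pi_0=m_0=Z^\top r_0$. For $k\ge1$, with products of vectors taken coordinatewise, define
$$\Omega_k=\sigma_k\operatorname{diag}(\pi_{k-1}^2),\quad r_k=(I+Z\Omega_kZ^\top)^{-1}e_k,\quad m_k=Z^\top r_k,\quad \pi_k=\pi_{k-1}^2m_k. \tag{11}$$

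As in random matrix theory, write $\mathcal X\prec\mathcal Y$ if, for all $\delta,D>0$, we have $P(\mathcal X>n^\delta\mathcal Y)\le n^{-D}$ for large $n$, uniformly in $V$ and the parameters. The bound holds *simultaneously* if one exceptional event serves all admissible parameters.

**Lemma 3.** *Let $x\in V$ be a nonrandom unit vector. The following bounds hold simultaneously, for $k\le K$.*

*(a) $\|m_k\|_\infty\prec1$.*

*(b) $|x^\top r_k|\prec1+\sum_{i\le k}|x^\top e_i|$.*

*(c) $|e^\top(\rho Q-I)e'|\prec n^{-1/2}\|e\|\|e'\|$ for all $e,e'\in V$. Under the second alternative in (3), also $|\rho-(\gamma-1)|\prec n^{-1/2}$.*

*Proof.* Outside an event of exponentially small probability, $\max_l\|z_l\|\le2$, and (9) holds for $Z$ and for $Z$ with any one column set to zero. Then $\|r_k\|\le C\|e_k\|$. By the resolvent identity and induction on $k$, the quantities $\rho$, $Q$, $r_k$ and $m_k$ are $n^C$-Lipschitz on the admissible set. This set has bounded dimension and polynomial diameter. A union bound over a net of polynomial size therefore makes simultaneous any bound of the form $\prec1$ or $\prec n^{-1/2}$ proved for fixed parameters.

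(a) We leave out one predictor at a time, as in El Karoui et al. (2013). Fix the parameters, and let the superscript $[l]$ denote the recursion with $z_l$ replaced by zero. We prove by induction that
$$\|m_k\|_\infty\prec1,\qquad\max_l\|m_k-m_k^{[l]}\|\prec1.$$
Since $z_l$ is independent of $r_k^{[l]}$, we have $|z_l^\top r_k^{[l]}|\prec1$. Also,
$$\|m_k-m_k^{[l]}\|\le|z_l^\top r_k|+\|Z\|\,\|r_k-r_k^{[l]}\|. \tag{12}$$

For $k=0$, the resolvent identity gives $r_0=r_0^{[l]}-Q^{[l]}z_l(z_l^\top r_0)$. Hence
$$|z_l^\top r_0|=\frac{|z_l^\top r_0^{[l]}|}{1+z_l^\top Q^{[l]}z_l}\prec1,\qquad \|r_0-r_0^{[l]}\|\prec\kappa^{-1}.$$
With (12), this proves both claims.

Let $k\ge1$. Each coordinate of $\pi_{k-1}^2$ is a fixed monomial in the corresponding coordinates of $m_0,\dots,m_{k-1}$. The induction hypothesis thus gives $\|\pi_{k-1}^2-(\pi_{k-1}^{[l]})^2\|\prec1$. The $l$th diagonal entry of $\Omega_k^{[l]}$ is zero, so
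$$r_k-r_k^{[l]}=(I+Z\Omega_k^{[l]}Z^\top)^{-1}Z(\Omega_k^{[l]}-\Omega_k)m_k.$$
Consequently,
$$\|r_k-r_k^{[l]}\|\prec\sqrt\kappa\,\sigma_k\|m_k\|_\infty\le\kappa^{-1/2}n^{-1/(2q)}\|m_k\|_\infty.$$
Taking the inner product with $z_l$ and maximizing over $l$ gives $\|m_k\|_\infty\prec1+n^{-1/(2q)}\|m_k\|_\infty$. Hence $\|m_k\|_\infty\prec1$, and (12) completes the induction.

(b) Compare two input sequences $e$ and $e'$ with the same $(\xi,\lambda)$, and put $\Delta_k=\sum_{i\le k}\|e_i-e_i'\|$. We claim that, simultaneously,
$$\|r_k-r_k'\|\prec\Delta_k. \tag{13}$$
For $k=0$ this follows from (9). If it holds before step $k$, then (a) gives $\|\pi_{k-1}^2-(\pi'_{k-1})^2\|\prec\sqrt\kappa\,\Delta_{k-1}$. The identity
$$r_k-r_k'=(I+Z\Omega_k'Z^\top)^{-1}\{e_k-e_k'+Z(\Omega_k'-\Omega_k)m_k\}$$
then gives $\|r_k-r_k'\|\prec\|e_k-e_k'\|+\kappa\sigma_k\Delta_{k-1}$. This proves (13).

Now fix inputs $e_i'$ that are all orthogonal to $x$. If an orthogonal matrix $O$ fixes these inputs, replacing $Z$ by $OZ$ replaces $r_k'$ by $Or_k'$. So the projection of $r_k'$ on the orthogonal complement of the inputs has a rotation-invariant law. That space contains $x$ and has dimension at least $n-K-1$. Hence $|x^\top r_k'|\prec\|r_k'\|/\sqrt n\prec1$, and a net makes this simultaneous over such inputs. Apply (13) with $e_i'=e_i-(x^\top e_i)x$.

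(c) The law of $\rho Q$ is invariant under orthogonal conjugation, its trace is $n$, and its norm is bounded on (9). For a fixed unit vector $e$, the variable $e^\top\rho Qe$ therefore has the law of $\chi^\top\rho Q\chi/\|\chi\|^2$, where $\chi$ is an independent standard Gaussian vector. Bernstein's inequality gives $|e^\top\rho Qe-1|\prec n^{-1/2}$. Polarization over an orthonormal basis of $V$ proves the first claim.

Under the second alternative in (3), $\|Q-(ZZ^\top)^{-1}\|\le Cn^{-1/2}$. Moreover, $n/\{x^\top(ZZ^\top)^{-1}x\}$ is chi-squared with $p-d-n+1=(\gamma-1)n+O(\sqrt n)$ degrees of freedom. Together with the first claim, this proves the second. ∎

**Proof of Theorem 1.** Use the model of Section 3. Write $y=Y^*$ and $X/\sqrt n=(B,Z)$, where $B$ has columns $b_1,\dots,b_d$. Let $v^{(k)}=\sqrt n\,\hat\beta^{(k)}$, with blocks $v_B^{(k)}$ and $v_Z^{(k)}$.

*Step 1: conditioning.* By joint normality, the first $d$ covariates of subject $i$ equal $\Sigma_B\beta_BY_i/\operatorname{var}(Y_i)$ plus a centered Gaussian vector independent of $(Y_i,C_i)$. Put $\theta=\sum_iY_iY_i^*/\{\sqrt n\operatorname{var}(Y_1)\}$. By Lemma 1, with probability tending to one,
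$$\|y\|+|\theta|\le\sqrt n\log n,\quad\|B^\top B-\Sigma_B\|\le\frac{\log n}{\sqrt n},\quad\|B^\top y-\theta\Sigma_B\beta_B\|\le\log n. \tag{14}$$
Condition on $B$ and all the $(Y_i,C_i)$, and assume (14). The matrix $Z$ is independent of these variables. We apply Lemma 3 with $V=\operatorname{span}(y,b_1,\dots,b_d)$.

*Step 2: small coefficients vanish.* By (7), for $l\le d$,
$$|v_l^{(k+1)}|\le2\sqrt n\log n\,(v_l^{(k)})^2/\lambda.$$
Thus $v_l^{(k)}\to0$ as soon as one iterate satisfies $|v_l^{(k)}|\le\lambda/(4\sqrt n\log n)$.

By (9), $|v_l^{(0)}|\le\|b_l\|\|Q\|\|y\|\le C\sqrt n\log n/\kappa$. The conclusion therefore holds if $\kappa\lambda\ge n\log^3n$. Assume from now on that $\kappa\lambda<n\log^3n$.

The left side of (4) is at most $(\kappa\lambda)^{2j-2}$, and it equals $(\kappa\lambda)^{2j-2}\lambda^2$ when $\lambda<1$. So (4) implies (10). Fix $K$ with $2^K\ge8q/\eta$.

*Step 3: the iteration is an instance of (11).* Take $e_k=y-Bv_B^{(k)}$. Minimizing over the $Z$ block shows by induction that $v_Z^{(k)}=\sigma_k\pi_k$, and that $r_k$ is the CBAR residual for $k\ge1$.

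We check that these inputs are admissible. After the $Z$ block is eliminated, $v_B^{(0)}$ minimizes $(y-Bv)^\top Q(y-Bv)+\|v\|^2$. Comparison with $v=0$ and (9) give $\|e_0\|\le C\|y\|$.

For $k\ge1$, the vector $v_B^{(k)}$ minimizes $(y-Bv)^\top(I+Z\Omega_kZ^\top)^{-1}(y-Bv)$ plus a nonnegative penalty that vanishes at zero. If $e_0,\dots,e_{k-1}$ are admissible, Lemma 3(a) gives $\|Z\Omega_kZ^\top\|\prec\kappa\sigma_k$. This norm is then at most one, so $\|e_k\|^2\le2\|y\|^2$.

Hence all inputs up to step $K$ are admissible, and $\|v_B^{(k)}\|\le C\|y\|$. Lemma 3 holds simultaneously, so it applies even though the inputs depend on $Z$.

*Step 4: the ridge start.* We have
$$v_B^{(0)}=(B^\top\rho QB+\rho I)^{-1}B^\top\rho Qy,\qquad c\kappa\le\rho\le C\kappa.$$
Lemma 3(c) and (14) give
$$\|v_B^{(0)}-\theta(\Sigma_B+\rho I)^{-1}\Sigma_B\beta_B\|\prec1/\kappa.$$
Under the first alternative in (3), (6) gives $|\varphi(\rho)|\le C\kappa^{1-N}\le Cn^{-1/2}$. Under the second, Lemma 3(c) gives $|\varphi(\rho)|\prec n^{-1/2}$. By (P3), in both cases,
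$$|v_l^{(0)}|\prec1/\kappa\qquad(2\le l\le q).$$

*Step 5: the chain.* For $3\le l\le q$, properties (P1) and (P2), (14) and the bound on $\|v_B^{(i)}\|$ give $|b_l^\top e_i|\prec1+\max_{l-1\le l'\le q}|v_{l'}^{(i)}|$. Let $L=n^{\eta/(8q)}$. By Lemma 3(b), with probability tending to one, for all the tuning parameters under consideration and $1\le k\le K$,
$$|b_l^\top r_k|\le L\max\Big\{1,\max_{i\le k}\ \max_{l-1\le l'\le q}|v_{l'}^{(i)}|\Big\}\qquad(3\le l\le q).$$
For $l=2$, (7) gives $|b_2^\top r_k|\le L\sqrt n$. Put $\Lambda=\min(\lambda,\sqrt\lambda)$ and
$$M=\frac{L^2\sqrt n}{\Lambda},\qquad\tau=\frac{L^2}{\kappa\Lambda},\qquad U_1^{(k)}=M,\qquad U_l^{(k)}=\frac L\Lambda\max_{l\le l'\le q}|v_{l'}^{(k)}|\quad(l\ge2).$$
Steps 3 and 4 give $U_l^{(k)}\le M$, and $U_l^{(0)}\le\tau$ for $l\ge2$. By (7), $v_l^{(k)}=(v_l^{(k-1)})^2\,b_l^\top r_k/\lambda$. Since $\Lambda/\lambda\le\min(1,1/\Lambda)$, the recursive inequality of Lemma 2 follows.

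We have $M\ge1$, because $\lambda<n\log^3n$. By (4),
$$M\tau^{j-1}=\frac{L^{2j}\sqrt n}{\kappa^{j-1}\Lambda^j}\le n^{-\eta/4},$$
and so $\tau\le n^{-\eta/(4q)}$. Lemma 2 now gives $U_j^{(K)}\le n^{-2}$. Thus $|v_l^{(K)}|\le\lambda n^{-2}$ for $j\le l\le q$, and Step 2 shows that these coordinates tend to zero. ∎

### A.3 The oracle property

Throughout this part, (A1)–(A3) hold, $\log p=o(\lambda)$ and $\lambda=o(\sqrt n)$. Subscripts $[1]$ and $[2]$ denote the first $q$ and the last $p-q$ coordinates. Put
$$G=X^\top X/n,\quad\mu=\lambda/n,\quad\beta^o=(\hat\alpha^{o\top},0^\top)^\top,\quad\hat e=Y^*-X\beta^o,\quad\zeta=X^\top\hat e/n.$$

We can write $X_2=X_1\Pi+Z'$, where $\Pi$ is nonrandom and $Z'$ has i.i.d. centered Gaussian rows, independent of $(X_1,Y^*)$. Since $X_1^\top\hat e=0$, Lemma 1 and a Gaussian union bound give
$$\zeta_{[1]}=0,\qquad\omega:=\|\zeta\|_\infty/\sqrt\mu=O_p\big(\sqrt{\log p/\lambda}\big)=o_p(1). \tag{15}$$

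Theorem 1 of Raskutti et al. (2010) states that, with probability at least $1-Ce^{-cn}$, all $h\in\mathbb R^p$ satisfy
$$\frac{\|Xh\|}{\sqrt n}\ge\frac14\|\Sigma^{1/2}h\|-9\Big(\max_j\Sigma_{jj}\,\frac{\log p}{n}\Big)^{1/2}\|h\|_1. \tag{16}$$

For a vector $\beta$, let $W=\operatorname{diag}(\beta_j^2)/\mu$, with diagonal blocks $W_1$ and $W_2$. Define
$$P=(I+X_2W_2X_2^\top/n)^{-1},\qquad\tilde G=X_1^\top PX_1/n,\qquad\tilde\alpha=\tilde G^{-1}X_1^\top PY^*/n.$$
Eliminating the second block from (2) gives
$$g(\beta)_{[1]}=(I+W_1\tilde G)^{-1}W_1\tilde G\tilde\alpha. \tag{17}$$

**Lemma 4.** *Fix $D\ge1$ and a sequence $\ell_n\to\infty$. With probability tending to one, the following hold for all $\beta$ with $\|\beta_{[2]}\|\le D$. The constants do not depend on $D$.*

*(a) $\|g(\beta)\|\le C\|Y^*\|/\sqrt n$.*

*(b) $cI\preceq\tilde G\preceq CI$ and $\|\tilde\alpha-\hat\alpha^o\|\le CD\omega$.*

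*(c) If $\min_{j\le q}\beta_j^2\ge\ell_n\mu$, the iteration started at $\beta$ converges. The limit has second block zero and first block within $C\mu$ of $\hat\alpha^o$.*

*Proof.* Discard the coordinates $l>q$ with $\beta_l=0$. Define $\|h\|_*^2=h^\top Gh+\tfrac12h_{[2]}^\top W_2^{-1}h_{[2]}$. By the Cauchy–Schwarz inequality,
$$\|h_{[2]}\|_1^2\le\mu^{-1}\|\beta_{[2]}\|^2\,h_{[2]}^\top W_2^{-1}h_{[2]}. \tag{18}$$
Inequality (16) gives $h^\top Gh\ge c\|h\|^2-C(\log p/n)\|h\|_1^2$. Since $q$ is fixed and $D^2\log p/\lambda\to0$, it follows that
$$\|h\|_*^2\ge c\|h\|^2. \tag{19}$$

For $h=g(\beta)$, the normal equations give $\|h\|_*^2\le h^\top X^\top Y^*/n\le\|h\|_*\|Y^*\|/\sqrt n$. This proves (a).

The quadratic form of $\tilde G$ at $h_{[1]}$ is the minimum over $h_{[2]}$ of $h^\top Gh+h_{[2]}^\top W_2^{-1}h_{[2]}$. So (19) gives $\tilde G\succeq cI$, while $P\preceq I$ gives $\tilde G\preceq CI$.

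Now suppose that $W_1$ is invertible, and let $h=g(\beta)-\beta^o$. Then $(G+W^{-1})h=\zeta-W^{-1}\beta^o$. By (15) and (18),
$$|\zeta^\top h|\le\tfrac12h_{[2]}^\top W_2^{-1}h_{[2]}+\tfrac12\omega^2\|\beta_{[2]}\|^2.$$
Multiplying the equation by $h^\top$ gives $\|h\|_*^2\le\tfrac12\omega^2\|\beta_{[2]}\|^2+C\|W_1^{-1}\|\|h\|$. Hence
$$\|h\|+\|h\|_*\le C\big(\omega\|\beta_{[2]}\|+\|W_1^{-1}\|\big). \tag{20}$$
Letting $W_1^{-1}\to0$ in (17) and (20) completes (b).

For (c), let $\beta^{(k)}$ be the iterates and put $h^{(k)}=\beta^{(k)}-\beta^o$. By (20), $\|h^{(1)}\|\le C(D\omega+1/\ell_n)=o_p(1)$. By induction, the first $q$ coordinates then stay bounded away from zero, and $\|h^{(k+1)}\|\le\frac12\|h^{(k)}\|+C\mu$. So $\|h^{(k)}\|\le C\mu$ for all large $k$. By (20), the same bound then holds for $(h^{(k)\top}Gh^{(k)})^{1/2}$.

With probability tending to one, $\max_lG_{ll}\le C$. For $l>q$ and large $k$, (7) therefore gives
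$$|\beta_l^{(k+1)}|=\frac{(\beta_l^{(k)})^2}{\mu}\,\big|(\zeta-Gh^{(k+1)})_l\big|\le C(\|\zeta\|_\infty+\mu)\,|\beta_l^{(k)}|\le\tfrac12|\beta_l^{(k)}|.$$
Thus the second block tends to zero.

We finish as in Dai et al. (2018) and Sun et al. (2020). Since $P\to I$ along the iteration, (17) gives $\beta_{[1]}^{(k+1)}-\Phi(\beta_{[1]}^{(k)})\to0$, where
$$\Phi(\alpha)=\{X_1^\top X_1+\lambda\operatorname{diag}(\alpha_j^{-2})\}^{-1}X_1^\top Y^*.$$
On a small ball of fixed radius about $\hat\alpha^o$, the map $\Phi$ has Lipschitz constant $O(\mu)$ and takes values within $C\mu$ of $\hat\alpha^o$. The first block therefore converges to the unique fixed point of $\Phi$ in this ball. ∎

The next lemma shows that the true covariates can be rotated slightly without noticeably changing the law of the data.

**Lemma 5.** *Let $\Theta$ be a skew-symmetric $q\times q$ matrix. Replace $X_1$ by $X_1e^{\Theta}$, and keep $X_2$ and all the $(Y_i,C_i)$ unchanged. The total variation distance between the original and the modified data is at most $C\sqrt n\|\Theta\|$.*

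*Proof.* Given $x_{[2]}$, the pair $(x_{[1]},Y)$ has density $\phi(x_{[1]}-\bar x)f(Y-x_{[1]}^\top\beta_{01})$. Here $\bar x=E(x_{[1]}\mid x_{[2]})$, and $\phi$ is a centered normal density whose covariance $\Sigma_{1|2}$ has eigenvalues bounded away from zero and infinity.

Rotation by $e^{t\Theta}$ replaces the argument $x_{[1]}$ by $e^{t\Theta}x_{[1]}$. The score at $t=0$ is
$$-(\Theta x_{[1]})^\top\big\{\Sigma_{1|2}^{-1}(x_{[1]}-\bar x)+\beta_{01}(f'/f)(\varepsilon)\big\}.$$
Its second moment is at most $C\|\Theta\|^2$, by (A1) and (A2). The rotations form a volume-preserving group, so the Fisher information is the same for every $t$.

Integrating the $L^2$ derivative of the root density over $0\le t\le1$ bounds the Hellinger distance for one subject by $C\|\Theta\|$. Squared Hellinger distance is subadditive over independent subjects, which gives the claim. ∎

**Proof of Theorem 2.** Put $\Gamma=X^\top(XX^\top+\xi I)^{-1}$, so that $\hat\beta^{(0)}=\Gamma X\beta^o+\Gamma\hat e$. In both cases, (8) gives $\|\Gamma\|=O_p(n^{-1/2})$. Hence $\|\hat\beta^{(0)}\|=O_p(1)$, and Lemma 4(a) gives $\|\hat\beta^{(1)}\|=O_p(1)$. By Lemmas 1 and 4(c), it suffices to show that
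$$\min_{j\le q}|\hat\beta_j^{(k)}|/\sqrt\mu\to\infty\quad\text{in probability, for } k=0\text{ or }k=1. \tag{21}$$

Given $(X_1,Y^*)$, the law of $X$ is invariant under orthogonal maps of $\mathbb R^n$ that fix the columns of $X_1$. So each row of $\Gamma$, projected on the orthogonal complement of these columns, has a rotation-invariant conditional law. The vector $\hat e$ lies in this complement. Therefore
$$(\Gamma\hat e)_{[1]}=O_p\big(\|\Gamma\|\|\hat e\|/\sqrt n\big)=O_p(n^{-1/2}). \tag{22}$$

In case (i), (8) also gives $\|\Gamma X-I\|=O_p(\xi/n)=o_p(1)$. Thus $\hat\beta^{(0)}_{[1]}\to\beta_{01}$ in probability, and (21) holds with $k=0$. We now prove (21) with $k=1$ in case (ii).

*Step 1: one true coordinate is large.* Write $\alpha=\hat\beta_{[1]}^{(0)}$. With probability tending to one, $\|XX^\top+\xi I\|\le Cn\kappa$ and $\|X\beta^o\|^2\ge cn$. By (22),
$$\hat\alpha^{o\top}\alpha=(X\beta^o)^\top(XX^\top+\xi I)^{-1}X\beta^o+O_p(n^{-1/2})\ge c/\kappa-O_p(n^{-1/2}).$$
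Condition (5) implies $\kappa=o(\sqrt n)$. So $\|\alpha\|\ge c/\kappa$ with probability tending to one. Let $i_*$ maximize $|\alpha_i|$. Then $\alpha_{i_*}^2/\mu\ge cn/(\kappa^2\lambda)\to\infty$.

*Step 2: a random rotation.* By (5), we can choose $\epsilon_n\to0$ so slowly that
$$\epsilon_n^{2q-1}(\kappa^2\lambda)^{1-q}/\sqrt\mu\to\infty. \tag{23}$$
Let $t_n=\epsilon_n/\sqrt n$. Let $\Theta$ be skew-symmetric and independent of the data, with i.i.d. entries above the diagonal, uniform on $[-t_n,t_n]$. Put $O=e^\Theta$. By Lemma 5, it suffices to prove (21) for the data in which $X_1$ is replaced by $X_1O$.

This replacement preserves $XX^\top$ and $Y^*$. It therefore preserves $\hat\beta_{[2]}^{(0)}$, and hence the matrix $P$ evaluated at $\hat\beta^{(0)}$. It changes $(\alpha,\tilde G,\tilde\alpha)$ into $(O^\top\alpha,\ O^\top\tilde GO,\ O^\top\tilde\alpha)$.

Condition on the original data. Put $\bar u=\alpha/\sqrt\mu$ and $\varrho=t_n\|\alpha\|/\sqrt\mu$. By Step 1 and Lemma 4(b), outside an event of probability $o(1)$,
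$$\frac{c\,\epsilon_n}{\kappa\sqrt\lambda}\le\varrho\le1,\qquad cI\preceq\tilde G\preceq CI,\qquad c\le|\tilde\alpha_j|\le C\quad(j\le q).$$

For $i\ne i_*$, define $z_i$ by $(O^\top\bar u)_i=\bar u_i+\varrho z_i$. The vector $z\in\mathbb R^{q-1}$ lies in a fixed cube. It also has a bounded density. To see this, fix the entries of $\Theta$ outside row and column $i_*$. The map from $(\Theta_{i_*i}/t_n)_{i\ne i_*}\in[-1,1]^{q-1}$ to $z$ has derivative $(\alpha_{i_*}/\|\alpha\|)I+O(t_n)$. Since $|\alpha_{i_*}|/\|\alpha\|\ge q^{-1/2}$, the map is injective and its Jacobian is bounded away from zero.

*Step 3: reduction to a polynomial.* Set $w_i=(\bar u_i+\varrho z_i)^2$ for $i\ne i_*$, and $w_{i_*}=\bar u_{i_*}^2$. With $W_1=\operatorname{diag}(w)$, define
$$\Psi(z)=(\tilde G+W_1^{-1})^{-1}\tilde G\tilde\alpha.$$
By (17), the first block of $\hat\beta^{(1)}$ for the rotated data is given by the same expression, with $\tilde G$, $\tilde\alpha$ and $1/w_{i_*}$ each changed by $O(t_n)$. Both inverses have norm at most $1/c$. So this block equals $\Psi(z)+O(t_n)$, and $t_n=o(\sqrt\mu)$.

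By Cramer's rule, $\Psi_j=\mathcal N_j(w)/\det(I+W_1\tilde G)$. Here $\mathcal N_j$ is the determinant of $I+W_1\tilde G$ with its $j$th column replaced by $W_1\tilde G\tilde\alpha$. It is affine in each $w_i$ and has bounded coefficients. Its coefficient of $w_1\cdots w_q$ is $\tilde\alpha_j\det\tilde G$, which is bounded away from zero.

Let $F=\{i:\bar u_i^2>K_0\}$ for a large constant $K_0$. By Step 1, $i_*\in F$. Regard $\mathcal N_j$ as a polynomial in $z$, of degree at most $2q-2$. Its coefficient of the monomial $\prod_{i\notin F}z_i^2$ is
$$\varrho^{2(q-|F|)}\Big(\prod_{i\in F}\bar u_i^2\Big)\big\{\tilde\alpha_j\det\tilde G+O(1/K_0)\big\}.$$
Fix $K_0$ so that the expression in braces is bounded away from zero. The coefficient then has modulus at least $c\varrho^{2q-2}\prod_{i\in F}\bar u_i^2$. On the other hand,
$$0<\det(I+W_1\tilde G)\le C\prod_{i\le q}(1+w_i)\le C\prod_{i\in F}\bar u_i^2.$$

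*Step 4: anti-concentration.* We use the following consequence of the inequality of Carbery and Wright (2001) and the equivalence of norms on polynomials of bounded degree. If a polynomial of degree at most $m$ has a coefficient of modulus at least one, then the subset of a fixed cube on which its modulus is at most $\epsilon$ has volume at most $C\epsilon^{1/m}$. The constant depends only on $m$ and the cube.

Since $z$ has a bounded density, with conditional probability at least $1-C\epsilon_n^{1/(2q-2)}$,
$$\min_{j\le q}|\Psi_j(z)|\ge c\,\epsilon_n\varrho^{2q-2}\ge c\,\epsilon_n^{2q-1}(\kappa^2\lambda)^{1-q}.$$
By (23), this proves (21) with $k=1$. ∎
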